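# Tight square-root bounds for branch-and-price on monotone two-stage robust binary problems with objective uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the branch-and-price approach of Arslan and Detienne can be improved, in the worst case, on monotone problems. In these problems, costs are nonnegative, only recourse costs are uncertain, and buying more in the first stage never removes a recourse option. Over uncertainty polytopes of dimension $S\ge1$, the largest ratio between the optimal value and the root bound is exactly

$$\rho_S=\frac{(S+1)(2k+1)}{S+1+k(k+1)}=\sqrt{S+1}+O(S^{-1/2}),\qquad k=\lfloor\sqrt S\rfloor .$$

Sorting the root columns gives a solution with this guarantee. We then show that, for every fixed rational polytope, the worst-case root gap is also the approximation threshold. Any smaller ratio requires exponentially many leaves when branching on the integrality of the first-stage variables. It also requires exponentially many calls from any algorithm that sees the recourse set only through pricing. Unless P = NP, it cannot be achieved in polynomial time on an explicit family with polynomial-time pricing. For a simplex, this hardness holds even when the recourse problem is a dynamic program of polynomial size.

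## 1 Introduction and literature review

Two-stage robust optimization describes decisions that are partly taken after an adversary has chosen the data. When only the objective is uncertain, the recourse set can be convexified and the problem can be solved by branch-and-price [1]. The root node of this algorithm requires only polynomially many pricing calls, so the remaining difficulty lies in the gap it leaves.

**Example 1.1.** Each of two suppliers can be reserved at cost 1. After $\xi\in[0,1]$ is revealed, one reserved supplier is used, at cost $2\xi$ for the first and $2-2\xi$ for the second. Reserving one supplier costs $1+2$ in the worst case, and reserving both costs $2+1$. The root relaxation reserves and uses half of each, at cost 2. The gap is $3/2$.

We ask how large this gap can be, and whether a polynomial amount of further work can guarantee a smaller one. Earlier work can be divided into exact methods, approximations and lower bounds.

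On the exact side, Arslan and Detienne [1] generate recourse solutions as columns and branch on the first-stage variables. They prove that their formulation is exact for linking constraints $y\le x$, treat other linking constraints by lifting, and establish NP-completeness. In [14], Kämmerling and Kurtz build a branch-and-bound algorithm on the perfect-information bound, which is the root bound studied here.

Among approximations, $K$-adaptability fixes $K$ recourse solutions in advance. It is exact for $K=S+1$ [13], and guarantees for smaller $K$ that depend on cost magnitudes or Lipschitz constants are given in [15, 16]. Another approach solves the deterministic problem at a central scenario. For nonnegative costs, the symmetry argument of [3] shows that this loses a factor of at most $S+1$. We know of no sublinear guarantee in $S$ alone for general recourse sets. In [10], the authors exhibit a linear integrality gap in a model where every first-stage purchase must be used.

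Regarding lower bounds, NP-hardness of two-stage network and selection problems is proved in [10]. Exponential bounds are known for oracle algorithms that solve static robust problems exactly [4], and for general branch-and-bound trees [6]. Our constructions adapt three ideas from other areas: hiding a solution near a symmetric fractional point [18], replacing randomness by list-decodable codes [7], and systems with several provers [8].

We consider problems of the form

$$\mathrm{OPT}=\min_{x\in\{0,1\}^N}F(x),\qquad F(x)=c^\top x+\max_{\xi\in\Xi}\ \min_{y\in\mathcal Y(x)}(f+Q\xi)^\top y, \tag{1}$$

where $\mathcal Y(x)=\{y\in\mathcal Y: Hy\le d-Tx\}$, the set $\mathcal Y$ is bounded and mixed-binary, and $\Xi$ is a polytope of affine dimension $S\ge1$. All data are rational. We put $F(x)=+\infty$ if $\mathcal Y(x)=\emptyset$, and assume that OPT is finite. The following assumption is in force throughout.

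**Assumption 1.1.** *The instance is monotone: $c\ge0$, $T\le0$, and $(f+Q\xi)^\top y\ge0$ for all $\xi\in\Xi$ and $y\in\mathcal Y$.*

**Remark 1.1.** This covers facility location, network design and capacity reservation with uncertain operating costs. Covering constraints on $x$ are rows in which $H$ vanishes. It does not cover budget constraints on $x$, or the net-profit objectives in the experiments of [1].

Section 2 proves that the worst root gap in dimension $S$ is $\rho_S$ and gives the rounding algorithm (Theorem 1). Section 3 shows that, for each fixed $\Xi$, the root gap cannot be improved by subexponential trees or pricing-oracle algorithms (Theorem 2), nor in polynomial time unless P = NP (Theorems 3 and 4). Section 4 treats budgeted uncertainty and covering problems, and Section 5 concludes.

## 2 Methodological development

Let $\mathcal Z=\{(z,y):z\in\{0,1\}^N,\ y\in\mathcal Y(z)\}$. We call its elements *columns*. A *pricing oracle* minimizes a linear function over $\mathcal Z$ and returns an extreme point of $\operatorname{conv}(\mathcal Z)$, breaking ties arbitrarily. The *root bound* is

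$$\mathrm{LB}=\min_{(x,y)\in\operatorname{conv}(\mathcal Z)}\Big[c^\top x+\max_{\xi\in\Xi}(f+Q\xi)^\top y\Big]=\max_{\xi\in\Xi}\ \min_{(z,y)\in\mathcal Z}\big[c^\top z+(f+Q\xi)^\top y\big], \tag{2}$$

where the second equality is the minimax theorem. This is the linear relaxation of the lifted formulation in [1, Section 2.3]. For linking constraints $y\le x$, it is also the root value of formulation (R) in [1], since one may take $x=y$ in both.

We denote by $\gamma(\Xi)$ the supremum of $\mathrm{OPT}/\mathrm{LB}$ over monotone instances with uncertainty set $\Xi$ and $\mathrm{LB}>0$. Every $\Xi$ maps affinely onto $[0,1]$, so Example 1.1 gives $\gamma(\Xi)\ge3/2$.

### 2.1 Reduction to selection instances

A *selection instance* consists of numbers $a_j\ge0$ and affine functions $g_j$ that are nonnegative on $\Xi$, for $j\in[m]=\{1,\dots,m\}$. Option $j$ is reserved at cost $a_j$ and used at cost $g_j(\xi)$, and one reserved option must be used. For nonempty $J\subseteq[m]$ and a probability vector $\alpha$, define

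$$\Phi(J)=\sum_{j\in J}a_j+\max_{\xi\in\Xi}\min_{j\in J}g_j(\xi),\qquad \Lambda(\alpha)=\sum_j\alpha_ja_j+\max_{\xi\in\Xi}\sum_j\alpha_jg_j(\xi).$$

This is a monotone instance with optimal value $\Phi^*=\min_J\Phi(J)$ and root bound $\min_\alpha\Lambda(\alpha)$.

Columns $(z^j,y^j)$ of any monotone instance define a selection instance by $a_j=c^\top z^j$ and $g_j(\xi)=(f+Q\xi)^\top y^j$. We first recall a standard fact (compare [5, 13]).

**Proposition 2.1.** *Given a pricing oracle, one can compute in polynomial time $m\le S+1$ columns and a positive probability vector $\alpha$ with $\Lambda(\alpha)=\mathrm{LB}$.*

*Proof.* The right side of (2) is a linear program in $\xi$ and one additional variable, and its separation problem is pricing. The ellipsoid method yields polynomially many columns with the same optimal value [11, Sections 6.4–6.5]. Linear programming duality then gives weights $\bar\alpha$ with $\Lambda(\bar\alpha)=\mathrm{LB}$.

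Identify the affine hull of $\Xi$ with $\mathbb R^S$ and write $a_j+g_j(\xi)=b_j+v_j^\top\xi$. Minimize $\sum_j\alpha_jb_j$ over probability vectors satisfying $\sum_j\alpha_jv_j=\sum_j\bar\alpha_jv_j$. A basic optimal solution has at most $S+1$ positive entries, and $\mathrm{LB}\le\Lambda(\alpha)\le\Lambda(\bar\alpha)$. □

Monotonicity allows us to combine columns. Let $x^J$ be the componentwise maximum of the vectors $z^j$, $j\in J$.

**Proposition 2.2.** *The solution $x^J$ with recourse solutions $y^j$, $j\in J$, has worst-case cost at most $\Phi(J)$. Consequently, the supremum defining $\gamma(\Xi)$ may be restricted to selection instances. For fixed $\Xi$, a solution of cost at most $\gamma(\Xi)\,\mathrm{LB}$ can be computed in polynomial time with a pricing oracle.*

*Proof.* Since $T\le0$, we have $y^j\in\mathcal Y(x^J)$ for $j\in J$. Since $c\ge0$, we have $c^\top x^J\le\sum_{j\in J}a_j$. This proves the first claim.

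The selection instance from Proposition 2.1 therefore has root bound LB and $\Phi^*\ge\mathrm{OPT}$, which proves the second. It also satisfies $\Phi^*\le\gamma(\Xi)\mathrm{LB}$; if $\mathrm{LB}=0$, all its costs vanish. Finally, $\Phi^*$ is found by solving fewer than $2^{S+1}$ linear programs. □

### 2.2 Rounding the root columns

Let $k=\lfloor\sqrt S\rfloor$ and $\rho=\rho_S$. From $k^2<S+1\le(k+1)^2$ we obtain $k<\rho\le k+1$. With $\lambda=k+1-\rho\in[0,1)$, the definition of $\rho$ gives

$$\rho=\lambda k+(1-\lambda)(k+1)=(S+1)\Big(\frac{\lambda}{k}+\frac{1-\lambda}{k+1}\Big). \tag{3}$$

Writing $s=\sqrt{S+1}$, we also have

$$0\le\rho-s=\frac{s(s-k)(k+1-s)}{s^2+k(k+1)}<\frac1{4s}.$$

Keeping more columns raises the first-stage cost and lowers the recourse cost. The next result balances these effects for arbitrary weights.

**Proposition 2.3.** *Consider a selection instance with $m\le S+1$ and a positive probability vector $\alpha$. Let $B=\max_{\xi\in\Xi}\sum_j\alpha_jg_j(\xi)$. For $\ell\le m$, let $J_\ell$ consist of the $\ell$ indices with the smallest scores*

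$$s_j^\ell=a_j+\frac{B}{\ell^2\alpha_j}.$$

*Then $\Phi(J_\ell)\le\rho_S\Lambda(\alpha)$ for some $\ell\in\{1,k,k+1\}$ with $\ell\le m$.*

*Proof.* Put $A=\sum_j\alpha_ja_j$, so that $\Lambda(\alpha)=A+B$. If $|J|=\ell$, nonnegativity of the $g_j$ and the inequality between the arithmetic and harmonic means give

$$\min_{j\in J}g_j(\xi)\le\frac{B}{\sum_{j\in J}\alpha_j}\le\frac B{\ell^2}\sum_{j\in J}\frac1{\alpha_j}\qquad(\xi\in\Xi).$$

Hence $\Phi(J_\ell)\le V_\ell:=\sum_{j\in J_\ell}s_j^\ell$.

If some $\alpha_j\ge1/\rho$, then $V_1\le(\alpha_ja_j+B)/\alpha_j\le\rho(A+B)$. We may thus assume that $\rho\alpha_j<1$ for all $j$. This implies $m\ge k+1$.

We split $\rho\alpha$ into two parts, one for sets of size $k$ and one for sets of size $k+1$. For $\tau\in[0,\lambda k]$, let

$$u_j=\max\Big\{\tau,\ \rho-\frac{1-\lambda}{\alpha_j}\Big\}.$$

At $\tau=0$, we have $\sum_j\alpha_ju_j=\sum_j(\rho\alpha_j-1+\lambda)^+$, and every term is at most $\lambda$. If at most $k$ terms are positive, the sum is at most $\lambda k$. Otherwise it is at most $\rho-(k+1)(1-\lambda)=\lambda k$. At $\tau=\lambda k$, the sum is at least $\lambda k$. By continuity, we can fix $\tau$ so that $\sum_j\alpha_ju_j=\lambda k$.

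Set $p_j=\alpha_ju_j$ and $p'_j=\alpha_j(\rho-u_j)$. The definition of $u_j$, together with $\rho\alpha_j<1$ and $\tau\le\lambda k\le\lambda\rho$, gives

$$0\le p_j\le\lambda,\quad\sum_jp_j=\lambda k,\qquad 0\le p'_j\le1-\lambda,\quad\sum_jp'_j=(1-\lambda)(k+1).$$

The value $V_\ell$ is the minimum of $\sum_jt_js^\ell_j$ over $t\in[0,1]^m$ with $\sum_jt_j=\ell$. Therefore

$$\lambda V_k+(1-\lambda)V_{k+1}\le\sum_j\big(p_js_j^k+p'_js_j^{k+1}\big)=\rho A+B\sum_j\Big(\frac{u_j}{k^2}+\frac{\rho-u_j}{(k+1)^2}\Big). \tag{4}$$

Since $u_j$ is a nondecreasing function of $\alpha_j$, Chebyshev's sum inequality gives $\frac1m\sum_ju_j\le\sum_j\alpha_ju_j=\lambda k$. The last sum in (4) increases with $\sum_ju_j$. By (3), it is at most

$$m\Big(\frac\lambda k+\frac{1-\lambda}{k+1}\Big)\le\rho .$$

Thus $\min\{V_k,V_{k+1}\}\le\rho(A+B)$. □

**Example 2.1.** Let $\Xi$ be a simplex with barycentric coordinates $\xi_1,\dots,\xi_{S+1}$. Take $m=S+1$, $a_j=1$ and $g_j(\xi)=k(k+1)\xi_j$. For $|J|=\ell$,

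$$\Phi(J)=\ell+\frac{k(k+1)}\ell=2k+1+\frac{(\ell-k)(\ell-k-1)}\ell\ge2k+1.$$

Uniform weights give $\Lambda(\alpha)=1+k(k+1)/(S+1)$. The ratio is at least $\rho_S$.

Propositions 2.1–2.3 and this example prove our first main result.

**Theorem 1.** *Every monotone instance with $\dim\Xi=S$ satisfies $\mathrm{OPT}\le\rho_S\,\mathrm{LB}$, and $\gamma(\Xi)=\rho_S$ when $\Xi$ is a simplex. With a pricing oracle, a first-stage solution and at most $\lfloor\sqrt S\rfloor+1$ recourse solutions of worst-case cost at most $\rho_S\,\mathrm{LB}$ can be computed in polynomial time, even when $S$ is part of the input.*

The first values are $\rho_1=3/2$, $\rho_2=9/5$, $\rho_3=2$ and $\rho_4=25/11$.

**Remark 2.1.** Set $a_j=0$ in Example 2.1, as in [16, Example 4]. Using $K\le k$ recourse solutions then loses a factor $(S+1)/K$, which exceeds $\rho_S$ by (3). The number of recourse solutions in Theorem 1 is therefore optimal. If we also impose $\sum_jx_j\le1$, the root gap becomes $S+1$, as in [10, Observation 2]. Hence $T\le0$ cannot be dropped.

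## 3 Complexity results

We now show that the ratio $\gamma(\Xi)$, obtained in Proposition 2.2 from the root columns alone, is best possible. All instances below are monotone and pure binary, with linking constraints $y\le x$. For these, pricing is equivalent to linear optimization over $\mathcal Y$. Indeed, for binary $y$, the minimum of $u^\top z$ over binary $z\ge y$ is $\sum_i\min\{u_i,0\}+(u^+)^\top y$.

### 3.1 Columns that pricing does not reveal

Fix $\Xi$ and $1\le r<\gamma(\Xi)$. By Proposition 2.2, there are a selection instance and weights $\alpha$ with $\Phi^*>r\Lambda(\alpha)$. By continuity, we may assume that each $\alpha_j$ is a positive multiple of $1/q$, where $q\ge2$ is a power of two. Choose a rational $\varepsilon\in(0,1)$ such that

$$(1-\varepsilon)\Phi^*>r\theta,\qquad\text{where }\theta=(1+\varepsilon)\Lambda(\alpha). \tag{5}$$

Put $\delta=\varepsilon/(2q^2)$, and partition an alphabet $\Sigma$ of size $q$ into sets $\Sigma_j$ of size $\alpha_jq$. All these quantities are constants.

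For $n\ge1/\varepsilon$, let $h=\lfloor\varepsilon n\rfloor$, so that $h\ge q^2\delta n$. We create $N=mn$ items $(j,i)\in[m]\times[n]$, and call the items with first index $j$ *block $j$*. Item $(j,i)$ has first-stage cost $a_j/n$ and recourse cost $g_j(\xi)/n$. Define

$$\mathcal Y_0=\Big\{y\in\{0,1\}^N:\ \sum_iy_{ji}\ge n-h\text{ for some }j\Big\}.$$

With a word $\omega\in\Sigma^n$ we associate the binary vector $y^\omega$, where $y^\omega_{ji}=1$ exactly when $\omega_i\in\Sigma_j$. Two words are *close* if they agree in at least $(1/q+\delta)n$ positions. A word is *balanced* if it is close to no constant word. In a balanced word, every symbol has frequency below $1/q+\delta$, and hence above $1/q-q\delta$. Thus

$$(1-\varepsilon)\alpha_j\le\frac1n\sum_iy^\omega_{ji}\le(1+\varepsilon)\alpha_j\qquad(j\in[m]). \tag{6}$$

**Proposition 3.1.** *(a) If $\mathcal Y=\mathcal Y_0$, then $F(x)>r\theta$ for all $x$. (b) If $y$ is a convex combination of vectors $y^\omega$ with $\omega$ balanced, then $c^\top y+\max_{\xi\in\Xi}(f+Q\xi)^\top y\le\theta$.*

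*Proof.* For (a), let $J$ be the set of blocks in which $x$ has at least $n-h$ ones. If $J=\emptyset$, then $F(x)=+\infty$. Otherwise $c^\top x\ge(1-\varepsilon)\sum_{j\in J}a_j$, and each $y\in\mathcal Y(x)$ costs at least $(1-\varepsilon)\min_{j\in J}g_j(\xi)$. Hence $F(x)\ge(1-\varepsilon)\Phi(J)>r\theta$. Part (b) follows from (6). □

Balanced words thus give much better solutions than $\mathcal Y_0$ does. However, a given pricing objective prefers very few of them to $\mathcal Y_0$.

**Proposition 3.2.** *For every $w\in\mathbb R^N$ there is a list of at most $Nq^2$ words such that every $\omega$ satisfying*

$$w^\top y^\omega<\min_{y\in\mathcal Y_0}w^\top y \tag{7}$$

*is close to a word of the list. For rational $w$, the list and a minimizer over $\mathcal Y_0$ can be computed in polynomial time.*

*Proof.* The set $\mathcal Y_0$ is closed under changing zeros to ones. Replacing $w$ by $w^+$ therefore increases the right side of (7) by $\|w^+-w\|_1$, and the left side by at most that amount. We may thus assume $w\ge0$. The right side is then $\min_j\mu_j$, where $\mu_j$ is the sum of the $n-h$ smallest weights in block $j$.

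Sort each block by decreasing weight. For each nonempty prefix $I\subseteq[n]$ of each of these orders, list the words that are constant on $I$ and constant on $[n]\setminus I$.

Suppose that $\omega$ is close to no listed word, and fix a prefix $I$. Some symbol occurs at least $(n-|I|)/q$ times outside $I$. Consequently, every symbol occurs fewer than $|I|/q+\delta n$ times in $I$. Summing over the other symbols shows that each symbol occurs in $I$ at least

$$|I|/q-q\delta n\ge(|I|-h)/q$$

times. Each set $I_{jt}=\{i:w_{ji}>t\}$ is empty or a prefix, so

$$w^\top y^\omega=\sum_j\int_0^\infty|\{i\in I_{jt}:\omega_i\in\Sigma_j\}|\,dt\ \ge\ \sum_j\alpha_j\int_0^\infty(|I_{jt}|-h)^+dt=\sum_j\alpha_j\mu_j.$$

Hence (7) fails. □

By Hoeffding's inequality, a uniformly random word is close to a given word with probability at most $e^{-2\delta^2n}$. For fixed $w$, it therefore satisfies (7) with probability at most

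$$p=Nq^2e^{-2\delta^2n}.$$

The probability that it is unbalanced is also at most $p$.

### 3.2 Branch-and-price trees and oracle algorithms

For a convex set $C$, let $\mathrm{LB}(C)$ be the infimum in the first problem of (2) under the additional constraint $x\in C$. The leaves of a branch-and-price tree, including the infeasible ones, are convex sets covering $\{0,1\}^N$. This remains true for general disjunctions on $x$, and for cuts that keep all binary points of a node.

**Theorem 2.** *Fix $\Xi$ and $1\le r<\gamma(\Xi)$. There is $\kappa>0$ such that, for infinitely many $N$, the following hold for monotone instances with $N$ first-stage variables and linking constraints $y\le x$.*

*(i) For some instance, any convex sets $C_1,\dots,C_L$ that cover $\{0,1\}^N$ and all satisfy $\mathrm{LB}(C_\ell)\ge\mathrm{OPT}/r$ number at least $2^{\kappa N}$.*

*(ii) Suppose that a randomized algorithm accesses $\mathcal Y$ only through a pricing oracle and, on every instance, returns $x$ with $F(x)\le r\,\mathrm{OPT}$ with probability at least $1/2$. Then it makes at least $2^{\kappa N}$ calls in the worst case.*

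*Proof.* (i) Take $\mathcal Y=\mathcal Y_0$. By Proposition 3.1(a), $\mathrm{LB}(C_\ell)>\theta$ for every $\ell$. Let $W_\ell$ be the set of balanced words with $y^\omega\in C_\ell$.

The polytope $\operatorname{conv}\{y^\omega:\omega\in W_\ell\}$ is disjoint from $\operatorname{conv}(\mathcal Y_0)$. Indeed, a common point $y$ would satisfy $y\in C_\ell$ and $(y,y)\in\operatorname{conv}(\mathcal Z)$, and Proposition 3.1(b) would give $\mathrm{LB}(C_\ell)\le\theta$. By strict separation, a single $w$ satisfies (7) for all $\omega\in W_\ell$. Thus $W_\ell$ has probability at most $p$. These sets cover all balanced words, so $Lp\ge1-p$ and $L=2^{\Omega(N)}$.

(ii) Suppose that the algorithm makes at most $\nu$ calls. Draw $\omega$ uniformly and take $\mathcal Y=\mathcal Y_0\cup\{y^\omega\}$. The oracle gives the same answer as a fixed oracle for $\mathcal Y_0$ whenever that answer is optimal.

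Fix the random bits of the algorithm, and let $x$ be its output on $\mathcal Y_0$. With probability at least $1-(\nu+1)p$, the word $\omega$ is balanced and satisfies (7) for no query of that run. In this event the output on $\mathcal Y$ is also $x$, while $\mathrm{OPT}\le\theta$. There are two cases.

- If $x$ has more than $h$ zeros in some block, then $y^\omega\le x$ has probability at most $(1-1/q)^h$. When $y^\omega\not\le x$, Proposition 3.1(a) gives $F(x)>r\theta$.
- If $x$ has at most $h$ zeros in every block, then $c^\top x\ge(1-\varepsilon)\sum_ja_j$. By (6) and the definition of $\mathcal Y_0$, every member of $\mathcal Y$ costs at least $(1-\varepsilon)\min_jg_j(\xi)$. Hence $F(x)\ge(1-\varepsilon)\Phi([m])>r\theta$.

The success probability, averaged over $\omega$, is at most $(\nu+1)p+(1-1/q)^h$. Therefore $\nu=2^{\Omega(N)}$. □

### 3.3 Explicit instances with polynomial-time pricing

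To remove the oracle restriction, we follow the idea of [7] and use a result of Guruswami and Sudan [12]. For fixed prime power $q$ and $\delta>0$, there are polynomial-time injective encodings $\mathrm{Enc}:\{0,1\}^t\to\Sigma^n$, with $n$ polynomial in $t$, that can be list decoded. This means that, given any word, all $\sigma$ with $\mathrm{Enc}(\sigma)$ close to it can be listed in polynomial time.

In the next statement, the linear description of $\mathcal Y$ uses auxiliary binary variables. They have no cost and do not occur in the linking constraints, so they do not enter pricing objectives.

**Theorem 3.** *Fix $\Xi$ and $1\le r<\gamma(\Xi)$. There is a family of explicitly described monotone instances, with linking constraints $y\le x$ and polynomial-time pricing, that admits no polynomial-time $r$-approximation algorithm unless P = NP.*

*Proof.* By increasing $r$ slightly, we may assume that it is rational. Given a Boolean formula $\varphi$, add dummy variables so that $n\ge1/\varepsilon$, and take

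$$\mathcal Y=\mathcal Y_0\cup\{y^{\mathrm{Enc}(\sigma)}:\sigma\text{ satisfies }\varphi\}.$$

Membership is verified by a polynomial-size circuit with inputs $(y,\sigma)$. Linearizing its gates gives a description of $\mathcal Y$ in polynomial time.

To price an objective $w$, minimize over $\mathcal Y_0$ and decode every word listed in Proposition 3.2. Keep the decoded assignments that satisfy $\varphi$, and return the best solution found. By that proposition, it is optimal.

We can also evaluate $F(x)$ in polynomial time. Large weights on the zeros of $x$ turn pricing into optimization over $\mathcal Y(x)$, and the linear program in the proof of Proposition 2.1 then gives the recourse value.

To decide $\varphi$, first decode the $q$ constant words and test the resulting assignments. If none satisfies $\varphi$, then every satisfying assignment has a balanced encoding. By Proposition 3.1, $\mathrm{OPT}\le\theta$ if $\varphi$ is satisfiable, and $\mathrm{OPT}>r\theta$ otherwise. Evaluating an $r$-approximate solution distinguishes these cases. □

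### 3.4 Recourse given by a dynamic program

For a simplex, where the gap is largest, hardness holds in the setting of [1, Section 2.4.2]. There the recourse polytope has a compact network flow formulation.

PROBLEM: TWO-STAGE ROBUST DYNAMIC PROGRAM (2SRDP)

INPUT DATA: An acyclic network whose arcs carry sets of items, with no item occurring twice on a source–sink path; item costs satisfying Assumption 1.1; a rational $\eta$. The set $\mathcal Y$ consists of the incidence vectors of the item sets of these paths, and the linking constraints are $y\le x$.

QUESTION: Is $\mathrm{OPT}\le\eta$?

We reduce from Label Cover. An instance has a bipartite graph $(U,V,E)$, label sets $\mathcal A$ for $U$ and $\mathcal B$ for $V$, and maps $\pi_e:\mathcal A\to\mathcal B$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. For every $\zeta>0$, there are fixed label sets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most $\zeta|E|$ edges [2, 17].

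**Theorem 4.** *Fix a simplex $\Xi$ of dimension $S\ge1$. The optimization version of 2SRDP has a polynomial-time $\rho_S$-approximation algorithm. It is NP-hard to approximate within any constant $r<\rho_S$, even on series-parallel networks.*

*Proof.* Pricing is a shortest path problem, so Theorem 1 gives the algorithm. For hardness, let $m=S+1$. We use a system of $m$ provers in the manner of [8].

Create an item $(\mathbf e,\mathbf b)$ for each $\mathbf e\in E^m$ and $\mathbf b\in\mathcal B^m$, with first-stage cost $|E|^{-m}$ and no recourse cost. Add $m$ mode items. Mode item $j$ has no first-stage cost and has recourse cost $k(k+1)\xi_j$, in barycentric coordinates.

For $\mathbf e=(e_1,\dots,e_m)$ with $e_i=(u_i,v_i)$, its *$j$-view* is

$$(v_1,\dots,v_{j-1},u_j,v_{j+1},\dots,v_m).$$

An *answer* to this view is a tuple of labels $(b_1,\dots,b_{j-1},a,b_{j+1},\dots,b_m)$ for its entries.

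The network has $m$ parallel branches. Branch $j$ starts with an arc carrying mode item $j$. It continues with a series of bundles of parallel arcs, with one bundle per $j$-view and one arc per answer. The arc of the above answer carries the items

$$\big(\mathbf e,\ (b_1,\dots,b_{j-1},\pi_{e_j}(a),b_{j+1},\dots,b_m)\big)$$

for all $\mathbf e$ having that $j$-view. The network has polynomial size. Every path carries exactly one item for each $\mathbf e$, so its items have total first-stage cost 1.

Suppose that a labeling satisfies all edges. Answering according to it gives one path in each branch, and these paths carry the same items apart from their mode items. Reserving these items and all mode items gives

$$\mathrm{OPT}\le1+k(k+1)/m.$$

Suppose instead that every labeling satisfies at most $\zeta|E|$ edges. Consider paths $P$ and $P'$ in branches $j\ne j'$, and fix $e_i$ for all $i\ne j$. The $j$th label answered by $P$ is then a function of $u_j$ alone, and the $j$th label answered by $P'$ is a function of $v_j$ alone. These two functions form a labeling. The paths share their item for $\mathbf e$ only if this labeling satisfies $e_j$. Their common items thus have first-stage cost at most $\zeta$.

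Let $x$ contain a path in exactly $\ell\ge1$ branches. Inclusion–exclusion gives $c^\top x\ge\ell-m^2\zeta$, and the worst-case recourse cost is $k(k+1)/\ell$. As in Example 2.1,

$$F(x)\ge2k+1-m^2\zeta.$$

The ratio between the two cases tends to $\rho_S$ as $\zeta\to0$. □

## 4 Applications

### 4.1 Budgeted uncertainty

By Proposition 2.2 and Theorems 2 and 3, the threshold for a given $\Xi$ is determined by its selection instances. We estimate it for the budgeted set used in [1].

**Proposition 4.1.** *Let $\Xi=\{\xi\in[0,1]^S:\sum_i\xi_i\le\Gamma\}$ with $1\le\Gamma\le S$. Then*

$$\tfrac45\min\{\sqrt S,\ S/\Gamma\}\le\gamma(\Xi)\le\min\{\rho_S,\ 1+S/\Gamma\}.$$

*Proof.* The bound $\rho_S$ is Theorem 1. For the other upper bound we use the symmetry argument of [3]. Put $t=\Gamma/(S+\Gamma)$. For $\xi\in\Xi$, the point $\xi'=(\Gamma/S)(\mathbf 1-\xi)$ lies in $\Xi$, and $t\xi+(1-t)\xi'=t\mathbf 1$. Every affine $g$ that is nonnegative on $\Xi$ therefore satisfies $g(\xi)\le g(t\mathbf 1)/t$. By (2), a column that is optimal at $t\mathbf 1$ has worst-case cost at most $\mathrm{LB}/t$.

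For the lower bound, take $m=S$, $g_j(\xi)=\xi_j$ and $a_j=a=\min\{\Gamma/S,1/(4\Gamma)\}$. For $|J|=\ell$,

$$\Phi(J)=a\ell+\min\{1,\Gamma/\ell\}\ge2\sqrt{a\Gamma},$$

while uniform weights give $\Lambda(\alpha)=a+\Gamma/S$. Let $u=\Gamma/\sqrt S$. If $u\le1/2$, the ratio is at least $\sqrt S$. Otherwise it is at least $\sqrt S/(u+1/(4u))$, and $u+1/(4u)\le\frac54\max\{1,u\}$. □

### 4.2 Two-stage covering problems

Let $\mathcal F\subseteq\{0,1\}^N$ be nonempty. Items can be bought now at costs $c\ge0$, or later at costs lying in the convex hull of $R\ge2$ nonnegative scenarios. The purchased items must contain a member of $\mathcal F$. This is the model of [10], except that purchases may remain unused. Solving the average scenario loses a factor of at most $R$. Our rounding reduces this to $\rho_{R-1}\approx\sqrt R$, even when pricing is approximate.

**Proposition 4.2.** *Suppose that minimizing nonnegative linear costs over $\mathcal F$ has a deterministic polynomial-time $\beta$-approximation algorithm, with $\beta$ a rational constant. Then the two-stage covering problem has a polynomial-time $\beta\rho_{R-1}$-approximation algorithm.*

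*Proof.* Take recourse variables $(y,y')\in\{0,1\}^N\times\mathcal F$ and linking constraints $y'-y\le x$. This is a monotone instance over a simplex of dimension $R-1$. At fixed $\xi$, the inner problem in (2) is the nominal problem in which each item has the smaller of its two costs.

We use the standard approximate separation argument (see [9]). For a trial value $t$, apply the ellipsoid method to the set of $\xi\in\Xi$ at which all columns cost at least $t$. At each query point in $\Xi$, call the approximation algorithm. If its column costs at least $t$, then $t\le\beta\,\mathrm{LB}$ and we stop. Otherwise the column separates the point. If we never stop in this way, the polynomially many columns generated have restricted root value below $t$.

Both $\beta\,\mathrm{LB}$ and all restricted root values are rationals of polynomial size. Binary search therefore gives columns with restricted root value at most $\beta\,\mathrm{LB}$. Reduce their number as in Proposition 2.1, and apply Propositions 2.2 and 2.3. □

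## 5 Conclusion

For monotone problems, the root relaxation of Arslan and Detienne loses a factor of at most $\rho_S\approx\sqrt{S+1}$, and this constant is exact. For each fixed uncertainty polytope, choosing the best subset of at most $S+1$ root columns is an optimal approximation algorithm in the worst case. This holds unconditionally among algorithms limited to subexponentially many pricing calls, and on explicit instances with polynomial-time pricing unless P = NP.

These lower bounds leave room for better algorithms on particular recourse sets. It would be interesting to know whether $\rho_S$ remains the threshold for minimum cuts or perfect matchings. Additive analogues for net-profit objectives also remain to be found.
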